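# THE VALUE OF HOMOGENEITY: MINIMAX RATES FOR ANGULAR MEASURES IN AUTOENCODER MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extremal dependence is usually estimated from the few largest observations, so the scarcity of extremes compounds the curse of dimensionality. We determine how much of this loss a magnitude-preserving autoencoder can remove. We consider noise-free data whose magnitude has tail index $\alpha\ge1$ and whose direction is decoded from an independent latent variable with an arbitrary law in $d\ge3$ dimensions. The unknown decoder is Lipschitz in the compactified radius and has Hölder smoothness $\beta>2+3/(d-2)$ in the latent variable. We prove that the minimax Wasserstein error for the limiting angular measure is of order $n^{-1/\kappa}$. With no encoder, $\kappa=d+\alpha$ and peaks over threshold is optimal. If an equally regular radius-dependent encoder exists, $\kappa=\max\{d,\alpha+2+(d-2)/\beta\}$. If the encoder is homogeneous, $\kappa=\max\{d,\alpha+2,\alpha+d/\beta\}$, up to a logarithmic factor in boundary cases. In this last model, when $\alpha<d-\max\{2,d/\beta\}$, ordinary observations give the same rate as exact draws from the angular measure. The estimators carry the whole sample towards the tail. They are statistical constructions and are not computationally efficient.

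## 1 INTRODUCTION

Flood defences, stress tests and reinsurance contracts are designed against events larger than almost anything on record. For heavy-tailed data such events are described by a tail index $\alpha$ and an *angular measure*, the limiting law of the direction of a large observation (Resnick, 2007). The index is a single number. The angular measure is an arbitrary probability law on a sphere and is much harder to estimate.

Peaks-over-threshold methods keep the $k$ largest of $n$ observations, and their guarantees scale with $k$ rather than $n$ (Clémençon et al., 2023; Engelke et al., 2026). Suppose that directions have $d\ge3$ degrees of freedom and approach their limit at a rate inverse to the radius. The Wasserstein error is then of order $k^{-1/d}+(k/n)^{1/\alpha}$. The best threshold gives $n^{-1/(d+\alpha)}$, so the tail index is added to the dimension.

The Homogeneous Autoencoder (HAE) of Anonymous (2026) suggests another route. Its encoder keeps the radius and acts on the direction alone, while its decoder lets the direction bend with the radius. That work proves that regular variation survives the round trip. On a synthetic surface, it also finds that HAE generates extremes more accurately than an encoder which preserves the radius without being homogeneous. It leaves open both sample complexity and recovery of the full tail measure. Two basic questions therefore remain: whether an encoder makes the tail easier to learn, and whether homogeneity adds anything further.

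We answer both for well-specified smooth models (§2) by finding their minimax exponents (Theorem 4, Table 1). A smooth decoder alone gains nothing over thresholding. An encoder turns the sum $d+\alpha$ into a maximum, because the fine structure of the angular measure can then be learnt from the bulk. Homogeneity strictly improves the exponent again, unless it already equals the value $d$ for exact draws from the limit (Corollary 5). The homogeneous estimator moves the sample outwards through bands of increasing magnitude and needs less information about the encoder as observations become rarer (§4). The other upper bounds are given in §5 and the matching lower bounds in §6.

Table 1: The minimax error is of order $n^{-1/\kappa}$ under (2.1), with the logarithmic exception stated in Theorem 4.

| Model | Exponent $\kappa$ | $d=7,\ \alpha=4,\ \beta=3$ |
|---|---|---|
| Decoder only | $d+\alpha$ | $11$ |
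| Radius-dependent encoder | $\max\{d,\ \alpha+2+(d-2)/\beta\}$ | $23/3$ |
| Homogeneous encoder | $\max\{d,\ \alpha+2,\ \alpha+d/\beta\}$ | $7$ |

## 2 PRELIMINARIES

**Setup and notation.** An observation $X\in\mathbb R^D\setminus\{0\}$ has radius $R=\|X\|$, direction $\Theta=X/R$ and compactified radius $T=(1+R)^{-1}$. Latent directions lie in a fixed compact, connected, boundaryless smooth $d$-dimensional submanifold $\mathcal Z$ of the latent shell $\mathbb S^{\ell-1}$. The main example is the whole shell, with $\ell=d+1$.

We write $W$ for the Wasserstein distance of order one, $g_\#\nu$ for a pushforward and $\nabla g$ for a Jacobian. The Hölder norm $\|g\|_{C^\beta}$ bounds all derivatives of order less than $\beta$, in operator norm, together with the Hölder constant of exponent $\beta+1-\lceil\beta\rceil$ of the highest of them. Throughout,

$$d\ge3,\qquad D\ge d+2,\qquad \alpha\ge1,\qquad \beta>2+\frac3{d-2},\qquad L\ge L_0, \tag{2.1}$$

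where $L_0\ge1$ depends only on $\beta$, $\mathcal Z$ and $D$. Constants $c,C>0$ may change between lines. They depend only on $\alpha,\beta,L,\mathcal Z,D$, which the estimators may use.

**Definition 1** (Regular family)**.** A family $(G_t)_{t\in[0,1]}$ of maps between Euclidean spaces is *regular* if

$$\|G_t\|_{C^\beta}\le L,\qquad \sup_z\|G_t(z)-G_s(z)\|\le L|t-s|\qquad\text{for all }s,t. \tag{2.2}$$

A *decoder* is a regular family $G_t:\mathbb R^\ell\to\mathbb R^D$ with $G_t(\mathcal Z)\subset\mathbb S^{D-1}$.

This is the angular part of the HAE decoder with smooth networks. Its homogeneous leading term is $G_0$.

**Definition 2** (Three nested models)**.** The class $\mathcal P_{\rm dec}$ consists of the laws of $X$ for which

$$\mathbb P(T\in I)\ge |I|^\alpha/L\quad\text{for every interval }I\subset[0,1], \tag{2.3}$$

and $\Theta=G_T(Z)$ for a decoder $G$ and a variable $Z$ independent of $T$, with any law $\nu$ on $\mathcal Z$. The class $\mathcal P_{\rm rad}$ requires in addition a regular family $e_t:\mathbb R^D\to\mathbb R^\ell$ with

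$$e_t(G_t(z))=z\qquad\text{for all }t\in[0,1]\text{ and }z\in\operatorname{supp}\nu .$$

The class $\mathcal P_{\rm hom}$ requires further that $e_t=e$ does not depend on $t$.

Thus $\mathcal P_{\rm hom}$ describes data that some smooth HAE reconstructs exactly, with latent direction independent of the radius. The class $\mathcal P_{\rm rad}$ is the analogue for the "AE + radius" baseline of Anonymous (2026). The maps and $\nu$ are unknown, and $\nu$ may be discrete or fractal. Condition (2.3) holds for the Pareto law $\mathbb P(R>\rho)=(1+\rho)^{-\alpha}$, which all our lower bounds use.

The law of the direction given $T=t$ is $\mu_t:=(G_t)_\#\nu$. Since $W(\mu_t,\mu_0)\le Lt$, the angular measure is $\mu_0$. When $R$ is regularly varying, $\mu_0$ and the tail index determine the tail measure up to normalisation.

**Reweighting the sample cannot exploit the encoder.** Even in the smallest class, no choice of threshold or weights improves on the rate of §1.

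**Proposition 3** (Estimators supported on the sample, proof in Appendix A.3)**.** *There is a law in $\mathcal P_{\rm hom}$, independent of $n$, under which every estimator $\hat\mu$ supported on $\{\Theta_1,\dots,\Theta_n\}$ satisfies $\mathbb E\,W(\hat\mu,\mu_0)\ge c\,n^{-1/(d+\alpha)}$.*

## 3 MINIMAX RATES

For $n$ independent observations, let $\mathfrak R_n(\mathcal P):=\inf_{\hat\mu}\sup_{\mathcal P}\mathbb E\,W(\hat\mu,\mu_0)$.

**Theorem 4** (Minimax rates for the angular measure, from Propositions 9–11)**.** *Assume (2.1) and set*

$$\kappa_{\rm dec}=d+\alpha,\qquad \kappa_{\rm rad}=\max\Big\{d,\ \alpha+2+\frac{d-2}\beta\Big\},\qquad \kappa_{\rm hom}=\max\Big\{d,\ \alpha+2,\ \alpha+\frac d\beta\Big\}.$$

*For each $\star\in\{{\rm dec},{\rm rad},{\rm hom}\}$ and all $n\ge3$,*

$$c\,n^{-1/\kappa_\star}\le\mathfrak R_n(\mathcal P_\star)\le C\,n^{-1/\kappa_\star},$$

*except that the upper bound for $\mathcal P_{\rm hom}$ carries a factor $(\log n)^C$ when $\max\{d,\alpha+d/\beta\}=\alpha+2$. The upper bounds also hold for estimating $\mu_{t_0}$ at any prescribed $t_0\in[0,1]$, with constants independent of $t_0$.*

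The last statement covers generation at any requested magnitude, including magnitudes beyond the largest observation. Since $\max\{2,d/\beta\}<2+(d-2)/\beta<d$, the exponents compare as follows.

**Corollary 5** (Value of the encoder and of homogeneity)**.** *Under (2.1), $d\le\kappa_{\rm hom}\le\kappa_{\rm rad}<\kappa_{\rm dec}$, and $\kappa_{\rm hom}<\kappa_{\rm rad}$ whenever $\kappa_{\rm rad}>d$. Moreover*

$$\kappa_{\rm rad}=d\iff\alpha\le(d-2)(1-1/\beta),\qquad \kappa_{\rm hom}=d\iff\alpha\le d-\max\{2,d/\beta\}.$$

Each term of $\kappa_{\rm hom}$ is the cost of a simpler task. The exponent $d$ is needed even with exact draws from $\mu_0$. The exponent $\alpha+2$ is needed for a single moment of $\mu_0$, and $\alpha+d/\beta$ is needed to locate its support. With a homogeneous encoder, the whole problem has the exponent of the hardest of these tasks.

## 4 ESTIMATION WITH A HOMOGENEOUS ENCODER

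As $t$ varies, the support of $\mu_t$ moves and mass slides along it. The first motion can be read from noise-free points, whereas the second requires a comparison of distributions. Homogeneity ties them together, because each trajectory $t\mapsto G_t(z)$ stays in one level set of $e$. Over a range of length $\sigma$ in $t$, a trajectory travels at most $L\sigma$. Following it to accuracy $\varepsilon$ therefore requires $\nabla e$ only to accuracy $\varepsilon/\sigma$.

**Reconstruction.** We use two samples of size $n$, which affects only constants. Let $(G,e)$ be the true pair. Let $\mathcal R$ be the set of pairs $(G',e')$, with $G'$ a decoder and $\|e'\|_{C^\beta}\le L$, such that

$$e'(\Theta_i)\in\mathcal Z,\qquad G'_{T_i}(e'(\Theta_i))=\Theta_i\qquad\text{throughout the first sample.}$$

The true pair belongs to $\mathcal R$. With $x=G_t(z)$, define the worst residual and its mean by

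$$p_t(z):=\sup_{(G',e')\in\mathcal R}\Big(\|G'_t(e'(x))-x\|+\operatorname{dist}(e'(x),\mathcal Z)\Big),\qquad P_t:=\int p_t\,d\nu .$$

**Lemma 6** (Exact reconstruction generalises, proof in Appendix B.1)**.** *Let $\varrho:=\max\{3/2,d/\beta\}$. Then $\mathbb EP_t\le Cn^{-1/(\alpha+\varrho)}$ for every $t\in[0,1]$.*

**Coarse encoders.** Pick any $(G^*,e^*)\in\mathcal R$ and put $K:=\{G^*_t(z):t\in[0,1],\,z\in\mathcal Z\}$. This set is connected and is covered by $Cs^{-(d+1)}$ balls of radius $s$, for $s\le1$. For each $\omega\in(0,1]$, Lemma A.1 gives a subset $\mathcal R_\omega\subset\mathcal R$ that is an $\omega$-net for the distance $\sup_K\|\nabla e'-\nabla e''\|$, with

$$\log|\mathcal R_\omega|\le C\omega^{-q},\qquad q:=\frac{d+1}{\beta-1}<d-2. \tag{4.1}$$

The last inequality is the condition on $\beta$ in (2.1).

Fix the target $t_0$ and let $I_\sigma:=\{t\in[0,1]:|t-t_0|\le\sigma\}$. We measure how well a law $\pi$ on $\mathbb R^D$ allocates mass among the trajectories by

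$$\mathcal E_\sigma(\pi):=\inf\ \mathbb E\min_{s\in I_\sigma}\|Y-G_s(Z)\|,$$

where the infimum is over couplings of $Y\sim\pi$ and $Z\sim\nu$.

**Lemma 7** (Transport by a coarse encoder, proof in Appendix B.2)**.** *Let $(G',e')\in\mathcal R$ satisfy $\sup_K\|\nabla e'-\nabla e\|\le\omega$. For every boundedly supported $\pi$, every $\sigma\in(0,1]$ and every $t\in I_\sigma$,*

$$W\big((G'_t\circ e')_\#\pi,\mu_t\big)\le C\Big(\mathcal E_\sigma(\pi)+\sigma\omega+P_t+\int_0^1P_s\,ds\Big).$$

**Selection.** We choose among candidates by the minimum-distance method of Yatracos (1985).

**Lemma 8** (Minimum-distance selection, proof in Appendix B.3)**.** *Let $\Theta_1,\dots,\Theta_N$ be independent with laws $\mu_{t_1},\dots,\mu_{t_N}$. Let $(\mu^b_i)_{i\le N}$, $b\in\mathcal B$, be finitely many fixed arrays of boundedly supported laws. Choose 1-Lipschitz functions $\phi_i^{bb'}$ with $\int\phi^{bb'}_i\,d(\mu^b_i-\mu^{b'}_i)=W(\mu_i^b,\mu_i^{b'})$, and set*

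$$\Xi:=\max_{b,b'}\Big|\frac1N\sum_i\Big(\phi_i^{bb'}(\Theta_i)-\int\phi_i^{bb'}d\mu_{t_i}\Big)\Big| .$$

*There is a choice $\hat b$, depending only on the candidates and the observations, such that*

$$\frac1N\sum_iW(\mu^{\hat b}_i,\mu_{t_i})\le3\min_b\frac1N\sum_iW(\mu^b_i,\mu_{t_i})+2\Xi,\qquad \mathbb E\,\Xi\le C\sqrt{\frac{\log(2|\mathcal B|)}N}.$$

**Estimator.** Take scales $1=\sigma_0,\sigma_1,\dots,\sigma_{J+1}$ with $\sigma_{j+1}\le\sigma_j/2$, and precisions $\omega_0,\dots,\omega_J$. Let $\pi_0$ be the empirical law of all directions in the first sample. For $j=0,\dots,J$:

1. Collect the observations of the second sample in the band $\sigma_{j+1}/2<|T_i-t_0|\le\sigma_{j+1}$.
2. Let each pair $(G',e')\in\mathcal R_{\omega_j}$ predict the law $(G'_{T_i}\circ e')_\#\pi_j$ for each of them, and select a pair by Lemma 8.
3. Let $\pi_{j+1}$ be the average of the selected predictions, or any law on the shell if the band is empty.

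The estimate is $\pi_{J+1}$.

**Proposition 9** (Risk with a homogeneous encoder, proof in Appendix B.4)**.** *There is a deterministic choice of scales and precisions for which $\mathbb E\,W(\pi_{J+1},\mu_{t_0})\le Cn^{-1/\kappa_{\rm hom}}$ on $\mathcal P_{\rm hom}$, with an extra factor $(\log n)^C$ when $\max\{d,\alpha+d/\beta\}=\alpha+2$.*

Each step multiplies the inherited error by a constant, so dyadic bands would lose a power of $n$ in our bound. The proof uses at most $C\log\log n$ widely separated bands.

## 5 ESTIMATION WITHOUT HOMOGENEITY

A radius-dependent encoder still allows the latent law to be learnt from the whole sample, up to a smooth change of coordinates. That change of coordinates must then be fitted to the exceedances, which costs $2+(d-2)/\beta$ in the exponent. Without an encoder we simply threshold.

**Proposition 10** (Risk in the larger models, proof in Appendix C)**.** *For every $t_0\in[0,1]$ there are estimators of $\mu_{t_0}$ with risk at most $Cn^{-1/\kappa_{\rm rad}}$ on $\mathcal P_{\rm rad}$ and at most $Cn^{-1/\kappa_{\rm dec}}$ on $\mathcal P_{\rm dec}$.*

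## 6 LOWER BOUNDS

**Proposition 11** (Lower bounds, proof in Appendix D)**.** *For each of the three models, $\mathfrak R_n(\mathcal P_\star)\ge c\,n^{-1/\kappa_\star}$. This holds even if the law of the radius is known.*

In $\mathcal P_{\rm dec}$, two latent sheets can coincide at moderate magnitudes and separate only in the tail. The bulk then says nothing about how mass is divided between them. An encoder excludes this. In $\mathcal P_{\rm rad}$, mass can still slide along the support in a fine pattern that appears only at large radii. A homogeneous encoder excludes this as well.

**Remark 12** (What separates the two encoders)**.** The hard examples are infinitely differentiable in the radius, so the gap is not caused by kinks. It arises because (2.2) provides no higher-order expansion at infinite radius. An encoder that is jointly $C^\beta$ in $(t,\theta)$ up to $t=0$ acts as a fixed encoder of the augmented direction $(t,\theta)$, and the argument of §4 applies to it. A homogeneous encoder has this regularity automatically.

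## 7 RELATED WORK

**Statistical learning of extremes.** Einmahl & Segers (2009) and Clémençon et al. (2023) analyse weighted and empirical angular measures. Dimension reduction for extremes (Drees & Sabourin, 2021; Quaini & Zhou, 2026) approximates the angular law by a simpler one. Generative methods learn an angular law conditional on the radius (Lafon et al., 2026) or at a threshold (Gupta & Deo, 2026). Engelke et al. (2026) survey the area. The exponent $\alpha+2$ is the analogue of the univariate rate of Hall & Welsh (1984). We know of no earlier result that estimates a possibly singular angular measure at the full-sample rate under an unknown drift with magnitude, or that separates the three models. The architectures and the question of comparing them come from Anonymous (2026).

**Distribution estimation on manifolds.** The closest rates are those of Tang & Yang (2025) for conditional laws on covariate-dependent manifolds. Their three-term rate formally becomes $n^{-1/\kappa_{\rm hom}}$ if the covariate dimension is set to $\alpha$, the covariate smoothness to one and the density smoothness in the response to zero. Their model, however, assumes densities that are Hölder in the covariate. Ours moves a possibly singular law along unknown trajectories and targets a boundary point of the covariate range. The formula fails on $\mathcal P_{\rm rad}$ whenever $\kappa_{\rm rad}>d$. Aamari & Levrard (2019) obtain the exponent $d/\beta$ for manifold estimation under densities bounded below. Stéphanovitch et al. (2024) obtain $2+(d-2)/\beta$, up to logarithms, for smooth images of a known uniform law. They and Chae (2022) use optimal discriminators between pairs of candidates, as we do.

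**Pooling across distributions.** Pooling standardised residuals is classical in regression (Akritas & Van Keilegom, 2001). Kim (2026) recovers the rate for independent identically distributed data when forecasting particles that move at constant velocity. Our passage through successive bands resembles gradual domain adaptation (Kumar et al., 2020). The proofs also use the entropy count of Kolmogorov & Tikhomirov (1959), the dyadic bound of Dudley (1969) and a leave-one-out argument in the manner of Haussler et al. (1994).

## 8 DISCUSSION

In the models studied here, the number of exceedances does not by itself limit what can be learnt about the tail. With an encoder, the bulk supplies the latent law and the extremes supply only the geometry needed to place it. Homogeneity reduces that geometry to the support and a coarse description of the encoder's level sets.

**Limitations.** The theorem compares assumptions on the data and makes no claim about networks trained by gradient descent. It assumes exact reconstruction, exact latent independence and smooth maps, which excludes observation noise and ReLU networks. The estimators search large finite nets and use the model parameters. Their constants depend on $D$, although the exponents do not. We have not determined whether the boundary logarithm is necessary, nor the homogeneous rate for $\beta\le2+3/(d-2)$.

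**Outlook.** The estimator suggests training through increasing magnitudes while progressively restricting how much the encoder may change. Efficient versions, adaptation to $d$, $\alpha$ and $\beta$, and rates for near-manifold data remain open.

## A PRELIMINARIES

We keep the notation of §2 and assume (2.1). The loss is bounded, so $n$ may be taken large. Compositions of maps with bounded $C^\beta$ norms have bounded $C^\beta$ norms. The estimators choose maps from sets that are compact for locally uniform convergence, subject to closed constraints, so all choices can be made measurably.

### A.1 STANDARD BOUNDS

If $N$ is binomial with parameters $n$ and $p$, then $\mathbb E(N+1)^{-1}\le(np)^{-1}$. By Jensen's inequality,

$$\mathbb E(N+1)^{-s}\le(np)^{-s},\qquad0<s\le1. \tag{A.1}$$

**Lemma A.1** (Entropy on a connected set)**.** *Let $k,\gamma>0$. Let $K$ be a connected subset of a Euclidean space that is covered by $Bs^{-k}$ balls of radius $s$ for each $s\le1$. For $\omega\in(0,1]$, any set of maps with $C^\gamma$ norms at most $B$ contains an $\omega$-net for the supremum distance on $K$ of log-cardinality at most $C\omega^{-k/\gamma}$. Here $C$ depends on $B,k,\gamma$ and the dimensions.*

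*Proof.* Cover $K$ by closed balls of radius $s$ that meet it. By connectedness, the centres can be ordered so that each after the first is within $2s$ of an earlier one. At each centre, round every partial derivative of order $i<\gamma$ to a multiple of $s^{\gamma-i}$. There are at most $Cs^{-C}$ outcomes at the first centre. By Taylor's theorem there are at most $C$ outcomes at each later centre, given the earlier ones. Two maps with the same outcomes differ by at most $Cs^\gamma$ on $K$. Take $s=c\,\omega^{1/\gamma}$ and keep one map for each outcome that occurs. □

**Lemma A.2** (Dyadic bound)**.** *Let $\nu_N$ be the empirical law of $N\ge1$ independent draws from a law $\nu$ on $\mathcal Z$. For each $\delta\in(0,1]$ there is a fixed map $Q:\mathcal Z\to\mathcal Z$ with $\|Q(z)-z\|\le C\delta$ and*

$$\mathbb E\,W(Q_\#\nu_N,Q_\#\nu)\le C\delta^{1-d/2}N^{-1/2}.$$

*In particular, $\mathbb E\,W(\nu_N,\nu)\le CN^{-1/d}$.*

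*Proof.* At most $C2^{jd}$ dyadic cubes of side $2^{-j}$ meet $\mathcal Z$. Let $Q_j$ send each point to a chosen point of $\mathcal Z$ in its cube, and let $Q_{-1}$ be constant. For 1-Lipschitz $\phi$, the function $\phi\circ Q_j-\phi\circ Q_{j-1}$ is constant on these cubes and bounded by $C2^{-j}$. Its integral against $\nu_N-\nu$ is at most $C2^{-j}\sum_A|\nu_N(A)-\nu(A)|$, with the sum over the cubes. This bound does not involve $\phi$, and its mean is at most $C2^{j(d/2-1)}N^{-1/2}$ by Cauchy–Schwarz. Sum over $0\le j\le j_*:=\lceil\log_2(1/\delta)\rceil$ and take $Q=Q_{j_*}$. The last claim follows with $\delta=N^{-1/d}$. □

### A.2 EUCLIDEAN COORDINATES

Since $D-1\ge d+1$, charts and cutoffs give smooth maps $\iota:\mathbb R^d\to\mathcal Z$ and $\iota':\mathbb R^{d+1}\to\mathbb S^{D-1}$. They also give smooth compactly supported maps $\jmath:\mathbb R^\ell\to\mathbb R^d$ and $\jmath':\mathbb R^D\to\mathbb R^{d+1}$ such that $\jmath\circ\iota$ and $\jmath'\circ\iota'$ are the identity on $[-4,4]^d$ and $[-4,4]^{d+1}$.

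We specify examples by maps $g_t:\mathbb R^d\to\mathbb R^{d+1}$ and $f_t:\mathbb R^{d+1}\to\mathbb R^d$, with latent and observed laws inside these cubes. We then put $G_t=\iota'\circ g_t\circ\jmath$ and $e_t=\iota\circ f_t\circ\jmath'$, and push the latent law forward by $\iota$. Uniform bounds of the form (2.2) on bounded sets for $g_t$ and $f_t$ give (2.2) for $G_t$ and $e_t$, once $L_0$ is large enough. Distances change by bounded factors. In every example $\mathbb P(T\le t)=t^\alpha$, which satisfies (2.3) because $\alpha\ge1$.

### A.3 ESTIMATORS SUPPORTED ON THE SAMPLE

*Proof of Proposition 3.* Take the uniform latent law on $[0,1]^d$, with $g_t(y)=(y,t)$ and $f(x,v)=x$. For $\theta\in\operatorname{supp}\mu_0$ we have $\mathbb P(\|\Theta-\theta\|\le s)\le Cs^{d+\alpha}$. With $s=c\,n^{-1/(d+\alpha)}$, a union bound gives $\mathbb E\min_i\|\Theta_i-\theta\|\ge s/2$. Any $\hat\mu$ supported on the sample satisfies $W(\hat\mu,\mu_0)\ge\int\min_i\|\Theta_i-\theta\|\,d\mu_0(\theta)$. Taking expectations proves the claim. □

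## B ESTIMATION WITH A HOMOGENEOUS ENCODER

Recall from §4 that $\mathcal R$ contains the pairs that reconstruct the first sample exactly, and that $p_t$ is their worst residual at compactified radius $t$.

### B.1 EXACT RECONSTRUCTION GENERALISES

**Lemma B.1** (Interpolation under an arbitrary law)**.** *Let $Z_1,\dots,Z_M$ be independent with law $\nu$ on $\mathcal Z$, where $M\ge0$, and let $w>0$. Let $\mathcal U$ be the set of $u:\mathbb R^\ell\to\mathbb R$ with $\|u\|_{C^\beta}\le1$ and $|u(Z_i)|\le w$ for all $i$. Then*

$$\mathbb E\int\sup_{u\in\mathcal U}|u(z)|\,d\nu(z)\le C\big(w+(M+1)^{-1/\varrho}\big).$$

*Proof.* Add an independent draw $Z_0$. Let $a_i$ be the supremum of $|u(Z_i)|$ over all $u$ with $\|u\|_{C^\beta}\le1$ and $|u(Z_j)|\le w$ for $j\ne i$. The left-hand side is $\mathbb Ea_0$, which equals $(M+1)^{-1}\mathbb E\sum_{i=0}^Ma_i$ by exchangeability.

Let $k-1$ be the dimension of the space of polynomials of degree less than $\beta$ on $\mathbb R^\ell$. Fix $s$ with $4kw\le s\le1$. Cover $\mathcal Z$ by $Cs^{-d/\beta}$ balls, on each of which every $u$ in the unit ball of $C^\beta$ is within $s/(4k)$ of such a polynomial.

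Suppose that one ball contains $Z_i$ for $k$ indices with $a_i>s$. After rescaling and changing signs, there are corresponding functions $u_i$ in the unit ball with $u_i(Z_i)=s$ and $|u_i(Z_j)|\le w$ for $j\ne i$. Their polynomial approximations $H_i$ satisfy

$$\big|H_i(Z_j)-s\mathbf 1_{\{i=j\}}\big|\le s/(2k)$$

on these indices. The $k\times k$ matrix $(H_i(Z_j))$ is strictly diagonally dominant, hence invertible. This is impossible, since the $H_i$ span at most $k-1$ dimensions.

It follows that $\#\{i:a_i>s\}\le Cs^{-d/\beta}\le Cs^{-\varrho}$. Since $a_i\le1$ and $\varrho>1$,

$$\frac1{M+1}\sum_ia_i\le4kw+\int_0^1\min\Big\{1,\frac{Cs^{-\varrho}}{M+1}\Big\}ds\le C\big(w+(M+1)^{-1/\varrho}\big).\qquad\square$$

*Proof of Lemma 6.* By the tubular neighbourhood theorem, there is a smooth vector-valued map $\chi$ on $\mathbb R^\ell$ that vanishes on $\mathcal Z$ and satisfies $\|\chi\|\ge\operatorname{dist}(\cdot,\mathcal Z)$. For the whole shell one may take $\chi(y)=\|y\|^2-1$. For $(G',e')\in\mathcal R$, put

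$$u_t:=\big(G'_t\circ e'\circ G_t-G_t,\ \chi\circ e'\circ G_t\big).$$

Then $\|u_t\|_{C^\beta}\le C$, the map $u_t$ is $C$-Lipschitz in $t$, and $u_{T_i}(Z_i)=0$ on the first sample. Hence $\|u_t(Z_i)\|\le Cw$ whenever $|T_i-t|\le w$.

Given the radii, these $Z_i$ are independent with law $\nu$. For $w\le1$, their number is binomial with success probability at least $w^\alpha/L$, by (2.3). Every coordinate of every $u_t/C$ belongs to the set $\mathcal U$ defined by these points. Lemma B.1 and (A.1) give

$$\mathbb EP_t\le C\big(w+(nw^\alpha)^{-1/\varrho}\big).$$

Take $w=n^{-1/(\alpha+\varrho)}$. □

### B.2 TRANSPORT BY A COARSE ENCODER

*Proof of Lemma 7.* Fix $z\in\operatorname{supp}\nu$. Since $(G^*,e^*)\in\mathcal R$, we have $\operatorname{dist}(G_v(z),K)\le Lp_v(z)$ for every $v\in[0,1]$. The Jacobians are Lipschitz because $\beta>2$, so

$$\|(\nabla e'-\nabla e)(G_v(z))\|\le\omega+Cp_v(z).$$

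By homogeneity, $e$ is constant along the $L$-Lipschitz curve $v\mapsto G_v(z)$. The increment of $e'$ along this curve therefore equals that of $e'-e$. For $s,t\in I_\sigma$,

$$\|e'(G_s(z))-e'(G_t(z))\|\le L\int_{I_\sigma}\|(\nabla e'-\nabla e)(G_v(z))\|\,dv\le C\sigma\omega+C\int_0^1p_v(z)\,dv .$$

For any $y\in\mathbb R^D$, the triangle inequality now gives

$$\|G'_t(e'(y))-G_t(z)\|\le L^2\|y-G_s(z)\|+C\sigma\omega+C\int_0^1p_v(z)\,dv+p_t(z).$$

Minimise over $s\in I_\sigma$, integrate against a coupling of $\pi$ and $\nu$, and take the infimum over couplings. □

### B.3 MINIMUM-DISTANCE SELECTION

*Proof of Lemma 8.* Let $\hat b$ minimise

$$\Delta(b):=\max_{b',b''}\Big|\frac1N\sum_i\Big(\phi_i^{b'b''}(\Theta_i)-\int\phi_i^{b'b''}d\mu^b_i\Big)\Big|.$$

For any $b$, testing with $\phi^{\hat bb}$ gives

$$\frac1N\sum_iW(\mu_i^{\hat b},\mu_i^b)\le\Delta(\hat b)+\Delta(b)\le2\Delta(b)\le2\Xi+\frac2N\sum_iW(\mu_i^b,\mu_{t_i}).$$

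The first claim follows from the triangle inequality. Each $\phi_i^{bb'}(\Theta_i)$ ranges over an interval of length at most two, so Hoeffding's maximal inequality gives the second. □

### B.4 RISK WITH A HOMOGENEOUS ENCODER

*Proof of Proposition 9.* Put $\eta_j:=\mathbb E\,\mathcal E_{\sigma_j}(\pi_j)$ and $\varepsilon_0:=n^{-1/d}+n^{-1/(\alpha+\varrho)}$.

**First and last errors.** Let $\nu_n$ be the empirical law of the latent points of the first sample. Coupling $\nu_n$ optimally with $\nu$ gives $\mathcal E_1(\pi_0)\le LW(\nu_n,\nu)$. Also $W(\pi,\mu_{t_0})\le\mathcal E_\sigma(\pi)+L\sigma$ for every $\pi$, by (2.2). With Lemma A.2,

$$\eta_0\le C\varepsilon_0,\qquad\mathbb E\,W(\pi_{J+1},\mu_{t_0})\le\eta_{J+1}+L\sigma_{J+1}. \tag{B.1}$$

**One step.** Condition on the first sample, on all radii of the second sample and on the directions used at earlier steps. Then $\pi_j$ and $\mathcal R_{\omega_j}$ are fixed. The bands are disjoint, so the $N$ directions in the current band remain independent with laws $\mu_{T_i}$.

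Averaging couplings shows that $\mathcal E_{\sigma_{j+1}}(\pi_{j+1})$ is at most the average distance between the selected predictions and the laws $\mu_{T_i}$. The true pair lies in $\mathcal R$, so some member of $\mathcal R_{\omega_j}$ satisfies the hypothesis of Lemma 7. Lemmas 7 and 8, with (4.1), therefore bound the conditional mean of $\mathcal E_{\sigma_{j+1}}(\pi_{j+1})$ by

$$C\Big(\mathcal E_{\sigma_j}(\pi_j)+\sigma_j\omega_j+\frac1N\sum_iP_{T_i}+\int_0^1P_s\,ds+\omega_j^{-q/2}(N+1)^{-1/2}\Big).$$

This also holds for $N=0$, with the average read as zero, since the error is then at most two.

As $\sigma_{j+1}\le1/2$, the band contains a subinterval of $[0,1]$ of length $\sigma_{j+1}/2$. The function $t\mapsto P_t$ is independent of the second sample. Lemma 6, (2.3) and (A.1) give

$$\eta_{j+1}\le C_1(\eta_j+\varepsilon_0+\zeta_j),\qquad\zeta_j:=\sigma_j\omega_j+\big(n\,\sigma_{j+1}^\alpha\,\omega_j^{q}\big)^{-1/2}, \tag{B.2}$$

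where $C_1\ge2$ does not depend on $j$ or $n$.

**Choice of scales.** Write $\kappa=\kappa_{\rm hom}$, $\varepsilon=n^{-1/\kappa}$ and $g=\kappa-\alpha-2\ge0$. Since $\kappa\ge d>q+2$, there are $\vartheta\in(0,1)$ and $a>0$ with

$$\kappa-2-q-\alpha(1-\vartheta)\ge a(q+2). \tag{B.3}$$

Let $x_j:=\varepsilon^{-\vartheta^j}$ and $A:=2^{1/(1-\vartheta)}$. Let $J$ be the first index with $x_J\le A\varepsilon^{-g/q}$. Set

$$\sigma_j=\varepsilon x_j\ \ (j\le J),\qquad\sigma_{J+1}=\varepsilon/2,\qquad\omega_j=x_j^{-1-a}\ \ (j<J),\qquad\omega_J=x_J^{-1}.$$

Then $\sigma_0=1$. We have $x_j>A$ for $j<J$ and $x_J\ge1$, so $\sigma_{j+1}\le\sigma_j/2$ at every step.

For $j<J$ we have $\sigma_j\omega_j=\varepsilon x_j^{-a}$. Using $\varepsilon\le x_j^{-1}$ and (B.3),

$$\big(n\,\sigma_{j+1}^\alpha\,\omega_j^{q}\big)^{-1}=\varepsilon^{2+g}x_j^{q(1+a)-\alpha\vartheta}\le\varepsilon^2x_j^{q(1+a)-\alpha\vartheta-g}\le\varepsilon^2x_j^{-2a}.$$

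Thus $\zeta_j\le2\varepsilon x_j^{-a}$. At the last step, $\sigma_J\omega_J=\varepsilon$ and $(n\sigma_{J+1}^\alpha\omega_J^q)^{-1}=2^\alpha\varepsilon^{2+g}x_J^q\le C\varepsilon^2$. Hence $\zeta_J\le C\varepsilon$.

**Summation.** For $0\le i<J$ we have $x_{J-1-i}\ge A^{\vartheta^{-i}}$, and the series $\sum_iC_1^{\,i}A^{-a\vartheta^{-i}}$ converges. Iterating (B.2) and using (B.1),

$$\mathbb E\,W(\pi_{J+1},\mu_{t_0})\le C\varepsilon+C\,C_1^{\,J}\varepsilon_0 .$$

In all cases $\varepsilon_0\le2\varepsilon$. If $g>0$, the stopping rule is met once $\vartheta^j\le g/q$, so $J$ is bounded and the risk is at most $C\varepsilon$.

If $g=0$, then $J\le C\log\log n$ and $C_1^{\,J}\le(\log n)^C$. When also $\max\{d,\alpha+d/\beta\}<\alpha+2$, both $d$ and $\alpha+\varrho$ are smaller than $\kappa$. Then $\varepsilon_0\le2\varepsilon n^{-c}$, which absorbs the logarithm. The only remaining case is the stated boundary. □

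## C ESTIMATION WITHOUT HOMOGENEITY

*Proof of Proposition 10.* For $\mathcal P_{\rm dec}$, use the empirical law of the directions with $|T_i-t_0|\le\tau$, or any law on the shell if there are none. By (2.2), (2.3), (A.1) and Lemma A.2, its risk is at most $C(\tau+(n\tau^\alpha)^{-1/d})$. Take $\tau=n^{-1/(d+\alpha)}$.

For $\mathcal P_{\rm rad}$, use three samples of size $n$. Put $M=\lceil n^{1/\kappa_{\rm rad}}\rceil$, $\varepsilon=1/M$ and $\delta=\varepsilon^{1/\beta}$. Divide $[0,1]$ into $M$ equal bins with midpoints $s_k$, and let

$$N:=\lfloor n\varepsilon^\alpha/(2L)\rfloor\ge c\,\varepsilon^{-2}\delta^{2-d}. \tag{C.1}$$

By Chernoff's bound, except with probability $C\varepsilon$, every bin contains at least $N$ observations from each of the last two samples. On the exceptional event return any law on the shell. Otherwise keep the first $N$ observations per bin from each of these samples, and condition on their radii.

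**A sharper selection bound.** Apply Lemma 8 to $M'$ of the bins, with predictions and test functions $\phi_k^{bb'}$ that depend on the observation index only through its bin $k$. We claim that

$$\log|\mathcal B|\le CM'\delta^{-d}\quad\text{implies}\quad\mathbb E\,\Xi\le C\varepsilon. \tag{C.2}$$

Replacing each $T_i$ by its bin midpoint, in both $G_{T_i}(Z_i)$ and $\mu_{T_i}$, changes $\Xi$ by at most $2L\varepsilon$. The functions $\psi=\phi^{bb'}_k\circ G_{s_k}$ are $L$-Lipschitz. Split each as $\psi\circ Q+(\psi-\psi\circ Q)$, with $Q$ from Lemma A.2.

That lemma bounds the mean contribution of the first parts by $C\delta^{1-d/2}N^{-1/2}$, uniformly over candidates. The second parts are bounded by $C\delta$. By Hoeffding's maximal inequality, their mean contribution is at most $C\delta\,(\log(2|\mathcal B|)/(M'N))^{1/2}\le C\delta^{1-d/2}N^{-1/2}$. Now (C.1) gives (C.2).

**Learning a latent law.** Consider pairs $g:\mathbb R^\ell\to\mathbb R^D$ and $f:\mathbb R^D\to\mathbb R^\ell$ with $C^\beta$ norms at most $L$. Lemma A.1 gives a set $\mathcal N$ of such pairs, with $\log|\mathcal N|\le C\delta^{-d}$, which approximates every $(g,f\circ g)$ to within $\varepsilon$ on $\mathcal Z$.

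A candidate $b$ assigns a pair $(g_k,f_k)\in\mathcal N$ to each bin. It encodes an observation of the first sample in bin $k$ as a point of $\mathcal Z$ nearest to $f_k(\Theta_i)$. Let $\nu^b$ be the empirical law of these $n$ codes. The candidate predicts $(g_k)_\#\nu^b$ in bin $k$.

Some candidate approximates $(G_{s_k},e_{s_k}\circ G_{s_k})$ in every bin. For this candidate,

$$\|f_k(\Theta_i)-Z_i\|\le L\|\Theta_i-g_k(Z_i)\|+\varepsilon\le C\varepsilon .$$

Its predictions therefore have error at most $C\varepsilon+LW(\nu_n,\nu)$, whose mean is at most $C\varepsilon$ because $\kappa_{\rm rad}\ge d$. Select with the second sample, and write $\hat g_k$ and $\hat\nu$ for the result. Lemma 8 and (C.2), with $M'=M$, give

$$\mathbb E\min_kW\big((\hat g_k)_\#\hat\nu,\mu_{s_k}\big)\le C\varepsilon .$$

**Placing it at the target.** For a minimising $k$, put $H=G_{t_0}\circ e_{s_k}\circ\hat g_k$. This map lies in a fixed ball of $C^\beta$. Since $(G_{t_0}\circ e_{s_k})_\#\mu_{s_k}=\mu_{t_0}$,

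$$W(H_\#\hat\nu,\mu_{t_0})\le L^2\,W\big((\hat g_k)_\#\hat\nu,\mu_{s_k}\big).$$

Take as candidates the laws $H'_\#\hat\nu$, with $H'$ in an $\varepsilon$-net of that ball on $\mathcal Z$. Their log-cardinality is at most $C\delta^{-d}$. Select with the observations of the third sample in the bin containing $t_0$. Lemma 8 and (C.2), with $M'=1$, give risk at most $C\varepsilon$. □

## D LOWER BOUNDS

We work in the coordinates of Appendix A.2 and write observed points as $(x,v)\in\mathbb R^d\times\mathbb R$.

We use the following form of Assouad's lemma. Let models be indexed by $\xi\in\{-1,1\}^B$, and let $\mathrm{Ham}(\xi,\xi')$ be the fraction of coordinates in which two indices differ. Suppose that

$$W(\mu_0^\xi,\mu_0^{\xi'})\ge s\,\mathrm{Ham}(\xi,\xi')\quad\text{for all }\xi,\xi',$$

and that changing one coordinate changes the law of the sample by at most $1/2$ in total variation. Then the minimax risk is at least $s/8$. This follows from Tsybakov (2009, Theorem 2.12) on replacing an estimate by the nearest $\mu_0^\xi$.

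*Proof of Proposition 11.* Fix a nonzero smooth function $b$ with compact support in $(0,1)^d$, zero integral and $\|b\|_\infty,\|\nabla b\|_\infty\le1/4$. Let $1/\lambda$ be an integer, divide $[0,1]^d$ into $B=\lambda^{-d}$ cells, and set

$$b_\xi(x):=\sum_{j\in\{0,\dots,1/\lambda-1\}^d}\xi_j\,b(x/\lambda-j).$$

Then $\|b_\xi\|_{C^\beta}\le C\lambda^{-\beta}$. For $w:=b_\xi-b_{\xi'}$,

$$\int w^2\ge c\,\mathrm{Ham}(\xi,\xi'),\qquad\lambda^2\int(\partial_1w)^2\ge c\,\mathrm{Ham}(\xi,\xi'). \tag{D.1}$$

Fix a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. For $\tau\le\lambda$, put $v_t:=\tau\psi(t/\tau)$. This is $C$-Lipschitz in $t$, and $\mathbb P(v_T\ne0)\le\tau^\alpha$.

Let $Y$ be uniform on $[0,1]^d$. It is the latent variable unless stated otherwise. Let $\mathbf e_1$ be the first basis vector. In families (a)–(d), $\lambda$ is the largest reciprocal of an integer for which the stated total variation bound is at most $1/2$.

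**(a) The latent law.** Take $g_t(y)=(y,0)$, $f(x,v)=x$ and latent density $1+b_\xi$ on the unit cube. These laws lie in $\mathcal P_{\rm hom}$. Neighbouring models differ on one cell, so their samples are at total variation distance at most $n\lambda^d$. The $C$-Lipschitz test function $\lambda w(x)$ and (D.1) give $s\ge c\lambda\ge c\,n^{-1/d}$.

**(b) The limiting support.** Take $\tau=\lambda^\beta$, $g_t(y)=(y,v_tb_\xi(y))$ and $f(x,v)=x$. These laws lie in $\mathcal P_{\rm hom}$. Neighbouring models give the same observation unless $T<\tau$ and $Y$ lies in one particular cell. The total variation is therefore at most $n\tau^\alpha\lambda^d=n\tau^{\alpha+d/\beta}$.

The test function $v\,w(x)$ is $C$-Lipschitz on the slab $|v|\le\lambda$, which contains the supports. Its integrals under the two limiting laws differ by $\tau\int w^2$. Hence $s\ge c\tau\ge c\,n^{-1/(\alpha+d/\beta)}$.

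**(c) Two sheets.** Take $\tau=\lambda$ and a random sign $S$ with $\mathbb E[S\mid Y]=b_\xi(Y)$. The latent point is $Y+(1+S)\mathbf e_1$, which lies in one of two disjoint cubes. Both $Y$ and $S$ extend to fixed smooth functions of this point. Decoding it as $(Y,Sv_t)$ therefore gives a law in $\mathcal P_{\rm dec}$.

The sign is invisible when $T\ge\tau$, so the total variation is at most $n\lambda^{\alpha+d}$. The test function of (b) again gives a difference of $\tau\int w^2$. Hence $s\ge c\,n^{-1/(d+\alpha)}$.

**(d) Fine sliding.** Take $\tau=\lambda^\beta$ and

$$\Lambda_t(x):=x+v_tb_\xi(x)\mathbf e_1,\qquad g_t(y)=\big(\Lambda_t^{-1}(y),v_t\big),\qquad f_t(x,v)=\Lambda_t(x).$$

The perturbation $\Lambda_t-\mathrm{id}$ has $C^\beta$ norm at most $C$, has Lipschitz constant at most $1/4$ and vanishes outside the unit cube. Thus $\Lambda_t$ is a diffeomorphism preserving that cube. Both it and its inverse satisfy uniform bounds of the form (2.2) on bounded sets, so these laws lie in $\mathcal P_{\rm rad}$.

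Given $T=t$, the coordinate $v$ is deterministic and $x$ has density $1+v_t\partial_1b_\xi\ge3/4$ on the cube. For one observation, neighbouring models have $\chi^2$ divergence at most $C\tau^\alpha\lambda^d(\tau/\lambda)^2$. This also bounds their Kullback–Leibler divergence. By Pinsker's inequality, the samples are at total variation distance at most

$$C\big(n\,\tau^{\alpha+2}\lambda^{d-2}\big)^{1/2}. \tag{D.2}$$

The $C$-Lipschitz test function $\lambda^2\partial_1w(x)$ gives a difference of $\tau\lambda^2\int(\partial_1w)^2$. Hence $s\ge c\tau\ge c\,n^{-1/(\alpha+2+(d-2)/\beta)}$.

**(e) Coarse sliding.** Repeat (d) with $\lambda=1$ and $\tau=c_0n^{-1/(\alpha+2)}$, where $c_0\le1$ makes (D.2) at most $1/2$. The map $f(x,v)=x+v\,b_\xi(x)\mathbf e_1$ inverts every $g_t$ and does not depend on $t$. Since $\lambda=1$, its derivatives on bounded sets are bounded independently of $n$. These two laws therefore lie in $\mathcal P_{\rm hom}$, and $s\ge c\,n^{-1/(\alpha+2)}$.

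Families (a), (b) and (e) give the bound for $\mathcal P_{\rm hom}$. Families (a) and (d) give it for $\mathcal P_{\rm rad}$, and family (c) gives it for $\mathcal P_{\rm dec}$. Together with Propositions 9 and 10, this proves Theorem 4. □
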